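# The Critical Feedback Noise of Amplitude-Limited Gaussian Channels with Weakly Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary Gaussian channel whose output is fed back through white Gaussian noise of standard deviation $\sigma$. The input lies in a compact set satisfying a nondegeneracy condition. The condition holds for binary signaling, for any finite constellation at high SNR, and for the peak constraint $|X|\le A$ with $A\le1$. The forward noise has unit variance and a small lag-one correlation $\rho\neq0$, and its correlations decay geometrically with a small ratio. For these channels we prove that there is a critical level $\sigma_c\in(0,\infty)$. Feedback strictly increases the capacity when $\sigma<\sigma_c$, and does not increase it at all when $\sigma>\sigma_c$. As $\rho$ and the decay ratio tend to zero, $\sigma_c/|\rho|$ converges to a constant that we express through the memoryless channel, explicitly for binary inputs. No structure is imposed on the encoder.

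## I. Introduction

The capacity of a stationary Gaussian channel with perfect feedback is well understood [1]–[3]. Much less is known when the feedback is noisy. Li and Elia [4], [5] bounded the rate by a conditional directed information and evaluated the bound for first-order moving-average noise. Their plots suggest that the benefit of feedback nearly disappears at a moderate level of feedback noise, and that it lasts longer when the forward noise is more correlated. Does it disappear *exactly* at a finite level? If so, how does that level depend on the correlation?

Under the average power constraint of [4], it does not (Remark 2). We show that it does when the input lies in a regular compact set (Definition 1) and the noise is weakly correlated (condition (2)). This includes first-order moving-average and autoregressive noise with a small coefficient. Matching upper and lower bounds give

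$$\sigma_c=(\kappa+o(1))\,|\rho|,$$

where $\kappa$ depends only on the input set. Thus a feedback link can be far cleaner than the forward link and still add nothing to the capacity.

Earlier results on useless feedback or side information fall into two groups. In the first, even perfect feedback is useless, as for discrete additive-noise channels [7] and certain nearly memoryless channels whose state is the previous output [8]. The second group, which is closer to this paper, has a noise threshold. Xu, Chen, Weissman and Zhang [9] and Yang and Chen [10] found one for noisy causal state information on memoryless channels. Pillai and Prabhakaran [11] gave a sufficient threshold for a memoryless Gaussian broadcast channel. In our problem the channel has memory, the nonfeedback capacity has no known closed form, and the encoder may use its whole past. The converse must therefore have no error term that grows linearly with the block length.

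Section II treats the memoryless channel and defines $\kappa$. Section III gives the model, constructs the optimal nonfeedback input, and evaluates an arbitrary feedback strategy against it. Sections IV and V bound $\sigma_c$ from above and below. Section VI gives examples, and Section VII concludes.

*Notations:* Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $U,V$ are independent standard normal variables or vectors. We write $x^n=(x_1,\dots,x_n)$. The relation $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on the input set.

## II. Technical Preliminaries

Fix a compact set $\mathcal X\subset\mathbb R$ with at least two points. For $X\sim\pi$ put $I(\pi)=I(X;X+U)$. Let $p$ maximize $I$ over laws on $\mathcal X$, let $\mathcal A$ be its support, and put

$$q=p*\varphi,\qquad \Delta(a)=I(p)-D(\varphi(\cdot-a)\|q).$$

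The Kuhn–Tucker conditions say that $\Delta\ge0$ on $\mathcal X$ and $\Delta=0$ on $\mathcal A$ (cf. [12]).

**Definition 1.** The set $\mathcal X$ is *regular* if $\mathcal A$ is finite and $\operatorname{dist}(a,\mathcal A)\lesssim\Delta(a)$ for $a\in\mathcal X$.

We assume regularity throughout, and write $\bar a$ for the point of $\mathcal A$ nearest to $a$, with ties broken to the left. Put

$$w_b(y)=\frac{p(b)\varphi(y-b)}{q(y)},\qquad m_0=\sum_{b\in\mathcal A}b\,w_b,\qquad d(a)=-\Delta'(a)=a-\mathbb E\,m_0(a+U).$$

The function $d$ is positive at $\max\mathcal A$ and negative at $\min\mathcal A$.

The matrix $B_{ab}=\mathbb E\,w_b(a+U)$, indexed by $\mathcal A$, is invertible, being a Gram matrix of linearly independent functions times $\operatorname{diag}(p)$. So there is a unique $\chi$ in the span of the $w_b$ with $\mathbb E\chi(b+U)=b$ for all $b\in\mathcal A$. Put

$$\psi_b(u)=\chi(b+u)-b,\qquad \Psi_b(t)=\int_t^\infty\psi_b(u)\varphi(u)\,du.$$

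**Definition 2.** Let $J(\pi)=I(\pi)+\int\Delta\,d\pi$. For measurable $f:\mathbb R\to\mathcal X$, let $e_f(t)$ be the value of $J$ at the law of $f(t+V)$. Call $f$ a *profile* if it equals some $a_-\in\mathcal A$ on a left half-line and some $a_+\in\mathcal A$ on a right half-line. Define

$$\tau=\inf_f\frac{\int e_f(t)\,dt}{|d(a_+)-d(a_-)|},\qquad \kappa=\frac1\tau\,\max_{b\in\mathcal A}\,\sup_t\frac{|\Psi_b(t)|}{\varphi(t)},\tag{1}$$

where the infimum is over profiles with $d(a_+)\ne d(a_-)$.

The number $\tau$ is the least cost of a decision boundary in the encoder. It is analogous to surface tension in the theory of phase transitions [17].

**Lemma 1.**

1. On laws supported in a fixed bounded interval, $I$ is Lipschitz for the Wasserstein-1 distance and is at least a positive multiple of the variance. On laws supported in $\mathcal X$, $J$ is also Lipschitz.
2. If $X\sim\pi$ takes values in $\mathcal X$ and $a\in\mathcal A$ is nearest to $\mathbb EX$, then
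$$\mathbb P(\bar X\ne a)+\mathbb E|X-a|\lesssim\operatorname{Var}X+\mathbb E\Delta(X)\lesssim J(\pi).$$
3. $0<\tau<\infty$ and $0<\kappa<\infty$.

*Proof.* 1) Write $\varphi_a=\varphi(\cdot-a)$. The first variation of $I$ at $\pi$ is the function $a\mapsto D(\varphi_a\|\pi*\varphi)$. Its derivative is $a$ minus an average posterior mean, which is bounded. This gives the Lipschitz bounds. For an independent copy $X'$ of $X$, Pinsker's inequality gives $I(\pi)\ge\frac18\mathbb E\|\varphi_X-\varphi_{X'}\|_1^2$, and the variance bound follows.

2) If $\bar X\ne a$, then $|X-\bar X|$ or $|X-\mathbb EX|$ is at least a quarter of the smallest gap in $\mathcal A$. Apply the Markov and Chebyshev inequalities, together with $\mathbb E|X-\bar X|\lesssim\mathbb E\Delta(X)$.

3) A step profile shows that $\tau<\infty$. When $a_+\neq a_-$, the function $\mathbb P(\bar f(t+V)=a_+)$ is 1-Lipschitz and runs from 0 to 1. It therefore lies in $[\frac14,\frac34]$ on an interval of length $\frac12$, where $e_f\gtrsim1$ by 2). Hence $\tau>0$. Finally, $\psi_b$ is bounded, centered and nonzero, so $\Psi_b/\varphi$ is bounded and nonzero. ∎

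The next inequality is the source of the sharp constant.

**Lemma 2.** For every measurable $f:\mathbb R\to\mathcal X$, $b\in\mathcal A$ and $\sigma>0$,

$$\big|\mathbb E[d(\bar f(U/\sigma+V))\,\psi_b(U)]\big|\le(\kappa/\sigma+c)\,\mathbb E\,e_f(U/\sigma),$$

where $c$ depends only on $\mathcal X$.

*Proof.* Fix $t_1<t_2$ and put $\omega=e_f(t_1)+e_f(t_2)$. Let $a_i$ be the letter given by Lemma 1(2) for $f(t_i+V)$. Let $\tilde f$ equal $a_1$ to the left of $t_1$, $f$ on $[t_1,t_2]$, and $a_2$ to the right of $t_2$.

We use $\varphi(v+w)\le\varphi(v)e^{-w^2/2}$ for $v,w\ge0$. For $t\in[t_1,t_2]$ it gives

$$\mathbb E|\tilde f(t+V)-f(t+V)|\lesssim\omega\big(e^{-(t-t_1)^2/2}+e^{-(t-t_2)^2/2}\big).$$

For $t<t_1$ it gives

$$\mathbb E|\tilde f(t+V)-a_1|\le e^{-(t-t_1)^2/2}\,\mathbb E|\tilde f(t_1+V)-a_1|\lesssim\omega\, e^{-(t-t_1)^2/2},$$

and likewise for $t>t_2$. Since $J$ is Lipschitz and vanishes at point masses in $\mathcal A$, we obtain $\int e_{\tilde f}\le\int_{t_1}^{t_2}e_f+c'\omega$. Put $\tilde d(t)=\mathbb E\,d(\bar f(t+V))$. Then $|\tilde d(t_i)-d(a_i)|\lesssim\omega$, and the definition of $\tau$ gives

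$$|\tilde d(t_2)-\tilde d(t_1)|\le\frac1\tau\int_{t_1}^{t_2}e_f+c''\big(e_f(t_1)+e_f(t_2)\big).$$

Now couple the positive and negative parts of the measure $\psi_b\varphi\,du$ monotonically. The mass of the pairs that straddle a point $u$ is $|\Psi_b(u)|$. Integrating the last inequality over this coupling gives

$$\Big|\int\tilde d(u/\sigma)\psi_b\varphi\,du\Big|\le\frac1{\tau\sigma}\int e_f(u/\sigma)|\Psi_b|\,du+c''\int e_f(u/\sigma)|\psi_b|\varphi\,du.$$

Use $|\Psi_b|\le\tau\kappa\varphi$ and the boundedness of $\psi_b$. ∎

We also recall Dobrushin's comparison theorem.

**Lemma 3** ([13, Theorem 8.20]). Let $\pi,\pi'$ be positive laws on $\mathcal A^n$. Suppose that changing coordinate $k$ changes the conditional law under $\pi$ of coordinate $i$, given all others, by at most $\mathbf C_{ik}$ in total variation. Suppose that the row sums of $\mathbf C$ are below 1, and that the conditional laws of coordinate $k$ under $\pi$ and $\pi'$ always differ by at most $b_k$. Then the $i$th marginals differ by at most $\sum_k\mathbf D_{ik}b_k$, where $\mathbf D=\sum_{m\ge0}\mathbf C^m$.

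## III. Modeling and n-Block Divergence

### A. Modeling

Let $M$ be the message.

*Channel output:* $Y_i=X_i+W_i$.

*Feedback signal:* $Z_i=Y_i+\sigma V_i$.

*Channel input:* $X_i=F_i(M,Z^{i-1})\in\mathcal X$.

Here $M,V,W$ are independent. The noise $W$ is centered, stationary and Gaussian, with covariances $r_0=1$, $r_1=\rho$, $r_2,\dots$. We assume

$$0<|\rho|\le\theta,\qquad |r_k|\le|\rho|\,\theta^{k-1}\quad(k\ge1),\tag{2}$$

and write $\varepsilon=|\rho|$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$. They are uniform in the block length, the encoder and the covariances satisfying (2).

Let $C(\sigma)$ be the capacity under average error probability, and let $C$ be the capacity without feedback. The encoder can add noise to its feedback, so $C(\sigma)$ is nonincreasing. Define

$$\sigma_c=\inf\{\sigma:C(\sigma)=C\}.$$

Following Shannon [14], a *strategy* is the sequence of encoding maps for one message. For a random strategy $\Theta$ of length $n$ and an output density $Q$, we have the standard identity [18]

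$$I(\Theta;Y^n)=\mathbb E\,D(P_{Y^n|\Theta}\|Q)-D(P_{Y^n}\|Q).\tag{3}$$

If $\Theta$ takes finitely many values, the rate $I(\Theta;Y^n)/n$ is achievable. To see this, draw independent strategies for consecutive blocks and decode by thresholding the sum of the block information densities. The ergodic theorem handles the transmitted codeword, and Markov's inequality handles the others. Together with Fano's inequality, this also gives $C=\lim C_n/n$, where $C_n=\max I(X^n;Y^n)$ without feedback.

Let $\mathbf K=\mathbf H\mathbf H^T$ be the Cholesky factorization of the covariance of $W^n$, and write $W^n=\mathbf HU$. Note that $0<\mathbf H_{ii}\le1$. The $\sigma$-field $\mathcal F_l$ generated by $(U^l,V^l)$ determines $X^{l+1}$ for a fixed strategy.

Put $\delta=\theta^{1/10}$ and $\|\mathbf A\|_*=\sum_k\delta^{-|k|}\max_i|\mathbf A_{i,i-k}|$. This norm is submultiplicative. Call $\mathbf A$ *short* if $\|\mathbf A\|_*=O(\varepsilon/\delta)$ and its diagonal is $O(\varepsilon)$. Its off-diagonal entries are then $O(\varepsilon)\delta^{|i-j|-1}$. A product of two short matrices has norm $O(\varepsilon^2/\delta^2)=o(\varepsilon)$.

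By (2), $\mathbf K-\mathbf I$ is short. The matrix $\mathbf A=\mathbf H-\mathbf I$ is the lower triangular part of $\mathbf K-\mathbf I-\mathbf A\mathbf A^T$ with the diagonal halved, and this equation is solved by contraction in $\|\cdot\|_*$. With Neumann series, we conclude that

$$\mathbf H-\mathbf I,\quad \mathbf H^{-1}-\mathbf I,\quad \mathbf K^{-1}-\mathbf I\ \text{ are short},\qquad(\mathbf K^{-1})_{l+1,l}=-\rho+o(\varepsilon).$$

### B. The optimal n-block input without feedback

An exact converse needs an exactly optimal output law, with estimates that are uniform in $n$.

**Lemma 4.** For small $\theta$ and every $n$, there is a law on $\mathcal A^n$ of the form

$$\mu(x)\propto\exp\Big(\tfrac12x^T(\mathbf K^{-1}-\mathbf I)x+\sum_{m\le n}f_m(x^m)\Big)\prod_ip(x_i)$$

with the following properties.

1. $f_m=O(\varepsilon)$, and changing $x_i$ with $i<m$ changes $f_m$ by $O(\varepsilon)\theta^{(m-i-1)/8}$.
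2. Let $Q$ be the output density under $\mu$, and let $g=-\log Q$. Then $\mathbb E\,g(x+W^n)$ has the same value $h_n$ for all $x\in\mathcal A^n$.

*Proof.* We add one channel use at a time, and choose a new norm at each step so that the constants do not accumulate. We work in the matched-filter coordinates $s=\mathbf K^{-1}y$ of [15].

*Step 1: the induction hypothesis.* Put

$$k_x(s)=e^{x\cdot s-|x|^2/2},\qquad\Gamma(s)=(2\pi)^{-n/2}e^{-s^T\mathbf Ks/2},\qquad \mathcal Z_\lambda=\sum_x\lambda(x)k_x$$

for $\lambda\in\mathbb C^{\mathcal A^n}$. Given a positive weight $\nu$ on $\mathcal A^n$, define

$$P\lambda=\mathcal Z_\lambda/\mathcal Z_\nu,\qquad TF(x)=\int Fk_x\Gamma\,ds,\qquad S=(TP)^{-1}T,\qquad\ell=\log(\mathcal Z_\nu\Gamma).$$

Here $TP$ is a positive definite Gram matrix. We have $SP=\mathrm{Id}$, $P\nu=1$ and $S1=\nu$.

Given input $x$, the density of $s$ is proportional to $k_x\Gamma$. The input law $\mu(x)\propto\nu(x)\exp(\frac12x^T(\mathbf K^{-1}-\mathbf I)x)$ has output density proportional to $e^\ell$. So property 2 follows from $T\ell=0$.

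Let $R=\theta^{-1/4}$. For $t\in\mathbb C^n$ put $\langle t\rangle=\sum_{k\ge0}\theta^{-k/2}|t_{n-k}|$. For a function $f$ on $\mathcal A^n$, let $[f]$ be the least number such that $|f|\le[f]$ and $|f(x)-f(x')|\le2[f]R^{-k/2}$ whenever $x,x'$ share their last $k$ coordinates.

We construct $\nu$ with $T\ell=0$, and a Banach space $(\mathcal B,\|\cdot\|)$ of bounded continuous complex functions on $\mathbb R^n$ containing the range of $P$. With $|\lambda|=\|P\lambda\|$, they will satisfy:

- (a) $\|1\|=1$, $\sup|F|\le\|F\|$, and $\|FG\|\le\Omega\|F\|\|G\|$;
- (b) $|SF|\le\|F\|$;
- (c) $[\lambda/\nu]\le\Omega|\lambda|$;
- (d) $|S(e^{t\cdot s}F)|\le\Omega e^{\langle t\rangle^2}\|F\|$ and $|S(e^{t\cdot s}\ell)|\le\Omega e^{\langle t\rangle^2}$ for all $t\in\mathbb C^n$.

The constant $\Omega\ge1$ is chosen at the end. Within this proof, $O(\cdot)$ and the required smallness of $\theta$ may depend on $\Omega$, but $\lesssim$ does not. For $n=0$ take $\mathcal B=\mathbb C$ and $\nu=1$.

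*Step 2: adding a coordinate.* Primes mark objects of length $n+1$, and $z$ is the new coordinate of $s$. Write a weight on $\mathcal A^{n+1}$ as $\lambda(x,a)=e^{h(q)}p(a)\lambda_a(x)$, and put

$$L\lambda=\sum_aw_a(z)P\lambda_a.$$

Let $\mathbf r=(r_n,\dots,r_1)$, so that $\langle\mathbf r\rangle\le2\varepsilon$. We seek $\nu'_a=\nu+u_a$. Direct substitution gives

$$P'\lambda=\frac{L\lambda}{1+Lu},\qquad\ell'=\ell^\circ+\log(1+Lu),\qquad\ell^\circ=\ell-z\,\mathbf r\cdot s+\log q(z)+h(q).$$

Applying $(TP)^{-1}$ to $T'F(\cdot,a)$ gives

$$(\tilde TF)_a=\int\varphi(z-a)\,S\big[e^{-z\mathbf r\cdot s}F(\cdot,z)\big]\,dz.$$

Thus $S'=(\tilde TP')^{-1}\tilde T$, and $T'\ell'=0$ is equivalent to $\tilde T\ell'=0$.

Let $\mathcal B'$ consist of the bounded continuous maps $z\mapsto F(\cdot,z)\in\mathcal B$. Put $\|F\|_{\max}=\sup_z\|F(\cdot,z)\|$ and $|\lambda|_{\max}=\max_a|\lambda_a|$.

By (d), the Schwarz lemma and Cauchy's estimate,

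$$|S(e^{v\cdot s}F)-SF|\le4\Omega\langle v\rangle e^{\langle v\rangle^2}\|F\|,\qquad|S(e^{v\cdot s}\,\mathbf r\cdot s)|\le2\varepsilon\,\Omega e^{(\langle v\rangle+1)^2}.$$

The first bound also holds for $F=\ell$ with $\|F\|$ replaced by 1, and $S\ell=0$.

Take $(t,t')\in\mathbb C^n\times\mathbb C$, and put $\omega=\langle(t,t')\rangle$ and $v=t-z\mathbf r$. Then $|t'|\le\omega$ and $\langle v\rangle\le\sqrt\theta\,\omega+2\varepsilon|z|$. Integrating over $z$, we obtain

$$\tilde T(e^{t\cdot s+t'z}F)_a=\int\varphi(z-a)e^{t'z}SF(\cdot,z)\,dz+O(\varepsilon+\sqrt\theta\,\omega)\,e^{2\omega^2/3}\|F\|_{\max},\tag{4}$$

$$\tilde T(e^{t\cdot s+t'z}\ell^\circ)_a=\nu\int\varphi(z-a)e^{t'z}(\log q(z)+h(q))\,dz+O(\varepsilon+\sqrt\theta\,\omega)\,e^{2\omega^2/3}.\tag{5}$$

The errors are measured in $|\cdot|$.

*Step 3: solving for $u$.* At $\omega=0$ the integral in (5) vanishes, because $\Delta=0$ on $\mathcal A$. So $\tilde T\ell^\circ=O(\varepsilon)$. By (4), $\tilde TLu=Bu+O(\varepsilon)|u|_{\max}$. By (a), the map $u\mapsto\log(1+Lu)-Lu$ has Lipschitz constant $O(\sqrt\varepsilon)$ on the ball $|u|_{\max}\le\sqrt\varepsilon$.

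Hence $u\mapsto u-B^{-1}\tilde T\ell'$ is a contraction of the real part of that ball. Its fixed point satisfies $\tilde T\ell'=0$ and $|u|_{\max}=O(\varepsilon)$. By (c), $\nu'$ is positive, and $f_{n+1}(x,a)=\log(1+u_a(x)/\nu(x))$ has property 1.

*Step 4: the new norm.* Define

$$\|F\|_R=\sup_z\big(|F(0,z)|+R\,\|F(\cdot,z)-F(0,z)\|\big),\qquad|\lambda|_R=\max_a\inf_{\alpha\in\mathbb C}\big(|\alpha|+R\,|\lambda_a-\alpha\nu|\big).$$

Each lies between the corresponding max norm and $3R$ times that norm. Since $R\ge\Omega$, the norm $\|\cdot\|_R$ is submultiplicative. Also $\|L\lambda\|_R\le3|\lambda|_R$ and $\|Lu\|_R=O(R\varepsilon)=o(1)$. Therefore

$$\|P'\lambda\|_R\le4|\lambda|_R.\tag{6}$$

By (4), $\tilde TP'=B+O(\varepsilon)$ in the operator norm for $|\cdot|_{\max}$. So $\tilde TP'=B+o(1)$ in the operator norm for $|\cdot|_R$, and its inverse has norm $\lesssim1$.

By (b) and $S1=\nu$, the main term in (4) has $|\cdot|_R$-norm $\lesssim e^{\omega^2}\|F\|_R$. The main term in (5) has norm $\lesssim e^{\omega^2}$. The errors are absorbed because $R\sqrt\theta=o(1)$. Thus

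$$|S'(e^{t\cdot s+t'z}F)|_R\lesssim e^{\omega^2}\|F\|_R,\qquad|S'(e^{t\cdot s+t'z}\ell')|_R\lesssim e^{\omega^2}.\tag{7}$$

Now set

$$\|F\|'=\max\big(\|F\|_R,\ \|P'S'F\|_R\big).$$

Since $P'S'$ is a projection, $|\lambda|'=\|P'\lambda\|_R$, and (b) holds exactly. By (6) and (7), we have $\|F\|_R\le\|F\|'\lesssim\|F\|_R$ and $|\lambda|_R\lesssim|\lambda|'\le4|\lambda|_R$. So (a) and (d) hold with constants $\lesssim1$.

For (c), choose the optimal $\alpha_a$ in the definition of $|\lambda|_R$. By the old (c), the function $\lambda_a/(\nu+u_a)-\alpha_a$ has $[\cdot]$-norm $O(1/R)|\lambda|_R$. Appending a coordinate costs a factor $R^{1/2}$, so $[\lambda/\nu']\le2|\lambda|_R\lesssim|\lambda|'$.

None of the new constants in (a), (c) and (d) depends on $\Omega$. Choose $\Omega$ above all of them, and then choose $\theta$ small. This closes the induction. ∎

### C. The divergence of a feedback strategy

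For $x\in\mathcal A^n$ put $G_l(x,u^l)=\mathbb E[g(x+\mathbf HU)\mid U^l=u^l]$, so that $G_0=h_n$. Define

$$\mathcal E_l(x,u^l)=G_l-G_{l-1}-\rho\,d(x_{l+1})\psi_{x_l}(u_l),$$

omitting the last term when $l=n$. For fixed $x$ and $u^{l-1}$, this has mean zero in $U_l$.

**Lemma 5.** Changing one coordinate $x_j$ with $j>l$ changes $\mathcal E_l$ by at most $o(\varepsilon)4^{l-j}$, uniformly in $x$ and $u^l$.

*Proof.* Let $m(s)$ be the posterior mean of the input under $\mu$. For real $x$,

$$g_j:=\partial_{x_j}g(x+\mathbf Hu)=s_j-\sum_i(\mathbf K^{-1})_{ji}m_i(s),\qquad s=\mathbf K^{-1}x+\mathbf H^{-T}u.\tag{8}$$

The matrix $\mathbf H^{-T}$ is upper triangular, so $u^l$ affects only $s^l$.

The posterior is proportional to $e^{\sum f_m}\prod_iw_{x_i}(s_i)$. By Lemma 4, its conditional law at site $i$ is $w_a(s_i)(1+O(\varepsilon))$, and the matrix $\mathbf C$ of Lemma 3 can be chosen short and independent of $s$. Hence $\mathbf D-\mathbf I$ is short, and

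$$|m_i(s)-m_i(s')|\lesssim\sum_k\mathbf D_{ik}\min(1,|s_k-s'_k|).\tag{9}$$

For $j\ge l+2$, (8) and (9) bound the oscillation of $g_j$ in $u_l$ by $O(\varepsilon)\delta^{j-l-1}$. Integrating in $x_j$ proves the claim for these $j$.

Now let $j=l+1$. Write $x_l=b$ and $x_{l+1}=t$. Fix $t$, the other inputs and $u_{l+1},\dots,u_n$, and let $(b,u^l)$ vary. Let $s^\circ$ be the value of $s$ at $(b,u^l)=0$. Then

$$s_{l+1}-s^\circ_{l+1}=-\rho b+o(\varepsilon),\qquad\sum_{k\ge l+2}|s_k-s_k^\circ|=o(\varepsilon).$$

By (9), each $m_i$ with $i>l$ varies by $O(\varepsilon)$. So (8) becomes

$$g_{l+1}=\text{const}-\rho b+\rho\,m_0(s_l)-m_{l+1}(s)+o(\varepsilon).$$

Let $m^a(s)$ be the posterior mean at site $l+1$ when site $l$ is fixed to $a\in\mathcal A$. It does not depend on $s_l$. By Lemma 3, it changes by $O(\varepsilon)$ when $a$ changes, and by $o(\varepsilon)$ under arbitrary changes of $s^{l-1}$ and the above changes of $s_{l+2},\dots,s_n$. Its derivative in $s_{l+1}$ is a posterior variance, equal to $m_0'(s_{l+1})+O(\varepsilon)$. Hence

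$$m^a(s)=m^a(s^\circ)-\rho b\,m_0'(s^\circ_{l+1})+o(\varepsilon).$$

Site $l$ equals $a$ with posterior probability $w_a(s_l)+O(\varepsilon)$. Averaging over $a$ gives

$$g_{l+1}=\text{const}-\rho b\big(1-m_0'(s^\circ_{l+1})\big)+\sum_ac_aw_a(s_l)+o(\varepsilon),$$

where $c_a=O(\varepsilon)$, and neither the constant nor $c_a$ depends on $(b,u^l)$.

Next average over $U_{l+1},\dots,U_n$. Both $s^\circ_{l+1}-t-U_{l+1}$ and $s_l-b-u_l/\mathbf H_{ll}$ are $O(\varepsilon)$ in $L^1$. Since $w_a$ is Lipschitz and has limits at $\pm\infty$, we may replace $w_a(s_l)$ by $w_a(b+u_l)$ with error $o(1)$, uniformly in $u_l$. Also $\mathbb E[1-m_0'(t+U_{l+1})]=d'(t)$. Integrating $t$ between two letters $a',a\in\mathcal A$ gives

$$G_l|_{x_{l+1}=a}-G_l|_{x_{l+1}=a'}=-\rho b\,(d(a)-d(a'))+F(b+u_l)+o(\varepsilon),$$

where $F$ lies in the span of the functions $w$ and does not depend on $(b,u^l)$.

By Lemma 4(2), the left side has mean zero for every $b\in\mathcal A$. Since $B$ is invertible, this forces $F=\rho(d(a)-d(a'))\chi+o(\varepsilon)$. The left side is therefore $\rho(d(a)-d(a'))\psi_b(u_l)+o(\varepsilon)$. Subtracting its mean in $u_l$ finishes the proof. ∎

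Fix a strategy. The whitened output is $\mathbf H^{-1}Y=\mathbf H^{-1}X+U$. Define

$$L_j=h\big((\mathbf H^{-1}Y)_j\mid Y^{j-1}\big)-h(U_j)\ge0,\qquad\Lambda_j=L_j+\mathbb E\Delta(X_j).$$

The sum $\sum L_j=h(Y^n)-h(W^n)$ is the information about the feedback noise that the forward channel carries; compare [6].

For $l<j$, run the strategy twice, with the same $(U^{l-1},V^{l-1})$ and otherwise independent noise. Let $\beta_{lj}$ be the probability that the two values of $\bar X_j$ differ.

**Lemma 6.** We have $C_n=h_n-h(W^n)$, and every strategy satisfies

$$D(P_{Y^n}\|Q)=C_n-\sum_j\big(L_j+(1+O(\varepsilon))\mathbb E\Delta(X_j)\big)+\rho\sum_{l<n}\mathbb E\big[d(\bar X_{l+1})\psi_{\bar X_l}(U_l)\big]+o(\varepsilon)\sum_{l<j}4^{l-j}\beta_{lj}.\tag{10}$$

*Proof.* The divergence equals $\mathbb E\,g(X+W)-h(W^n)-\sum L_j$. By (8), uniformly in the other inputs,

$$g_j=x_j+U_j-m_0(x_j+U_j)+O(\varepsilon)\Big(1+\sum_{k\ge0}2^{-k}|U_{j+k}|\Big).$$

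Move from $\bar X$ to $X$ one coordinate at a time. Since $X_j$ is independent of $U_j,\dots,U_n$, step $j$ changes $\mathbb Eg$ by $-\mathbb E\Delta(X_j)+O(\varepsilon)\mathbb E|X_j-\bar X_j|$. By regularity, this is $-(1+O(\varepsilon))\mathbb E\Delta(X_j)$.

Next, $g(\bar X+W)=h_n+\sum_l(G_l-G_{l-1})(\bar X,U^l)$. Let $\bar X'$ be the second run in the definition of $\beta_{lj}$. It agrees with $\bar X$ through time $l$. It is independent of $U_l$ given $\mathcal F_{l-1}$, so $\mathbb E\,\mathcal E_l(\bar X',U^l)=0$. Lemma 5 then gives

$$|\mathbb E\,\mathcal E_l(\bar X,U^l)|\le o(\varepsilon)\sum_{j>l}4^{l-j}\beta_{lj}.$$

This proves (10) with $h_n-h(W^n)$ in place of $C_n$. For a deterministic input, the divergence is therefore at most $h_n-h(W^n)$, with equality on $\mathcal A^n$. By (3), this number is $C_n$. ∎

## IV. An Upper Bound on $\sigma_c$

We first show that dependence of the rounded inputs on the feedback must be paid for through the $\Lambda_j$.

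**Lemma 7.** For $0<\sigma\le1$ and small $\theta$, every strategy satisfies

$$\beta_{lj}\lesssim\frac{j-l}{\sigma}\sum_{l<k\le j}\Lambda_k.$$

*Proof.* Write $\Lambda$ for the sum. We condition on $\mathcal F_{l-1}$, which fixes $X^l$. All bounds below are averaged over this conditioning.

By Lemma 1(1), $\mathbb E\operatorname{Var}((\mathbf H^{-1}X)_k\mid Y^{k-1})\lesssim L_k$. The rows of $\mathbf H$ have unit length, so the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{Var}(X_i\mid Y^{i-1},\mathcal F_{l-1})\lesssim\Lambda\qquad(l<i\le j).$$

By Lemma 1(2), $\bar X_i$ can be predicted from $(Y^{i-1},\mathcal F_{l-1})$ with error probability $\lesssim\Lambda$.

Consider the strategy that applies the same maps to $Z$ but rounds its inputs to $\mathcal A$ after time $l$. Given a common history of $(Y,V)$, the next whitened outputs of the two strategies are unit Gaussians whose means differ by at most $\sum_{l<k\le i}|(\mathbf H^{-1})_{ik}||X_k-\bar X_k|$. Coupling them step by step shows that the two laws of $(Y^j,V^j)$ differ by $\lesssim\Lambda$ in total variation. The rounded inputs and their predictors are the same functions of $(Y,V)$ under both strategies. So the prediction error probabilities and $\beta_{lj}$ change by $\lesssim\Lambda$, and it suffices to treat the rounded strategy.

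Its inputs at times $l+1,\dots,j$ are a function $F(\zeta)$ of the Gaussian vector

$$\zeta_i=\sum_{k=l}^i\mathbf H_{ik}U_k+\sigma V_i,\qquad l\le i<j,$$

whose covariance satisfies $\boldsymbol\Sigma\le5\mathbf I$. Run the strategy twice with the same $U$ and independent $V_l,\dots,V_{j-1}$. If the inputs first differ at time $i$, the two runs share $Y^{i-1}$, so one of them has a prediction error. The runs therefore disagree with probability $\lesssim(j-l)\Lambda$.

Let $N=\lceil3/\sigma\rceil$ and $\vartheta=\pi/(2N)$. Then $(1-\cos\vartheta)\boldsymbol\Sigma\le\sigma^2\mathbf I$. We can thus resample only an independent Gaussian component of $\sigma V$ with covariance $(1-\cos\vartheta)\boldsymbol\Sigma$. This gives two copies of $\zeta$ with correlation $\cos\vartheta$. By Jensen's inequality, sharing more randomness cannot increase the probability that $F$ differs on the two copies.

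Finally we use the rotation argument of Kindler and O'Donnell [16]. For independent copies $\zeta,\zeta'$, consecutive members of the chain $\zeta\cos k\vartheta+\zeta'\sin k\vartheta$, $0\le k\le N$, have correlation $\cos\vartheta$. A union bound gives $\mathbb P(F(\zeta)\ne F(\zeta'))\lesssim N(j-l)\Lambda$. ∎

**Theorem 1.** Let $\mathcal X$ be regular and $\eta>0$. There is $\theta>0$ such that, under (2),

$$C(\sigma)=C\qquad\text{for all }\sigma\ge(\kappa+\eta)|\rho|.$$

Moreover, for these $\sigma$, every feedback code of every length $n$ satisfies $I(M;Y^n)\le C_n$.

*Proof.* Extra feedback noise amounts to randomizing the strategy, so we may take $\sigma=(\kappa+\eta)\varepsilon$. Fix a strategy.

Given $\mathcal F_{l-1}$, the letter $\bar X_l$ is fixed, and $X_{l+1}=f(U_l/\sigma'+V_l)$ for some $f$, where $\sigma'=\sigma/\mathbf H_{ll}\ge\sigma$. The pair $(\mathcal F_{l-1},U_l)$ determines $Y^l$, so conditioning on it can only reduce the entropy in $L_{l+1}$. Given this pair, the next whitened output is $X_{l+1}/\mathbf H_{l+1,l+1}+U_{l+1}$ plus a constant. The gain $1/\mathbf H_{l+1,l+1}$ is at least 1, so

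$$\Lambda_{l+1}\ge\mathbb E\,e_f(U_l/\sigma').$$

Lemma 2 now gives

$$\big|\rho\,\mathbb E[d(\bar X_{l+1})\psi_{\bar X_l}(U_l)]\big|\le\Big(\frac{\kappa}{\kappa+\eta}+O(\varepsilon)\Big)\Lambda_{l+1}.$$

By Lemma 7 and $\sum_m m^24^{-m}<\infty$, the last term of (10) is $o(\varepsilon/\sigma)\sum\Lambda_j=o(1)\sum\Lambda_j$. For small $\theta$ it follows that

$$D(P_{Y^n}\|Q)\le C_n-\Big(\frac\eta{\kappa+\eta}-o(1)\Big)\sum_j\Lambda_j\le C_n.$$

Apply (3) and Fano's inequality. ∎

## V. A Lower Bound on $\sigma_c$

For the opposite bound, we start from the optimal nonfeedback input and occasionally replace a symbol by a nearly optimal profile of the latest feedback.

**Theorem 2.** Let $\mathcal X$ be regular and $0<\eta<\kappa$. There are $\theta,c>0$ such that, under (2),

$$C(\sigma)\ge C+c\rho^2\qquad\text{for all }\sigma\le(\kappa-\eta)|\rho|.$$

*Proof.* By monotonicity, take $\sigma=(\kappa-\eta)\varepsilon$. Constants and rates of convergence may now depend on $\eta$. By (1), there are $b\in\mathcal A$, $t_0\in\mathbb R$ and a profile $f$ with

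$$2c_1:=\big|(d(a_+)-d(a_-))\Psi_b(t_0)\big|-(\kappa-\eta)\,\varphi(t_0)\int e_f>0.$$

Reflecting $f$ if necessary, assume that $\rho(d(a_+)-d(a_-))\Psi_b(t_0)>0$.

*The scheme.* Let $n=2N+1$. Draw $x\sim\mu$, and mark each even time independently with probability $\gamma$. The word and the marks form the strategy $\Theta$. Call $i$ *active* if it is marked and $x_{i-1}=b$. At active times send

$$X_i=f\Big(\frac{Z_{i-1}-b-t_0}{\sigma}\Big)=f\Big(\frac{W_{i-1}-t_0}{\sigma}+V_{i-1}\Big).$$

At all other times send $x_i$.

*The first term of (3).* Fix $\Theta$ and evaluate (10).

- The correlation term vanishes unless $l+1$ is active. In that case $X_{l+1}$ equals $a_+$ or $a_-$ according to the sign of $U_l-t_0$, with probability $1-o(1)$. The term is then $\varepsilon|(d(a_+)-d(a_-))\Psi_b(t_0)|+o(\varepsilon)$.
- We have $\beta_{lj}=0$ unless $j$ is active. So the last term is $o(\varepsilon)$ per active time.
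- At an inactive time, $\Delta(X_j)=0$ and $L_j\le\frac12\operatorname{Var}(\mathbf H^{-1}X)_j$. Since $\mathbf H^{-1}-\mathbf I$ is short, these costs total $O(\varepsilon^2)$ per active time.
- At an active time $i$, the output $Y_{i-1}$ reveals $W_{i-1}$, and we bound $L_i$ by conditioning on $W_{i-1}$ alone. Earlier active times are at distance at least 2, so they contribute $o(\varepsilon)$ to $(\mathbf H^{-1}X)_i$. By Lemma 1 and the translation invariance of $I$,
$$\Lambda_i\le(1+O(\varepsilon))\,\mathbb E\,e_f\Big(\frac{W_{i-1}-t_0}\sigma\Big)+o(\varepsilon)=\sigma\varphi(t_0)\int e_f+o(\varepsilon).$$

For small $\theta$, each active time thus adds at least $c_1\varepsilon$ to the divergence. By Lemma 4, the conditional probabilities of $\mu$ at one site are at least $p(a)/2$. Hence

$$\mathbb E\,D(P_{Y^n|\Theta}\|Q)\ge C_n+\tfrac12N\gamma\,p(b)\,c_1\varepsilon.\tag{11}$$

*The second term of (3).* Put $\tilde U=U+\mathbf H^{-1}(X-\bar X)$, so that $Y=\bar X+\mathbf H\tilde U$. By data processing, it suffices to bound the divergence of the law of $(\bar X,\tilde U)$ from $\mu\otimes\mathcal N(0,\mathbf I)$.

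Apply the chain rule, first to the odd inputs and $\tilde U_1$, which have the reference law, and then to the groups $(\bar X_i,\tilde U_i,\tilde U_{i+1})$ for even $i$ in increasing order. By convexity, we may also condition the true law of group $i$ on all letters, marks and noises before time $i$. It then has the form

$$(1-\gamma')\,\pi_1\otimes\mathcal N(v,\mathbf I_2)+\gamma'\,\delta_a\otimes\mathcal N(v',\mathbf I_2),$$

where $\delta_a$ is a point mass in $\mathcal A$, $\gamma'\in\{0,\gamma\}$, $|v|=o(\varepsilon)$ and $|v'|\lesssim1$. The reference law is $\pi_2\otimes\mathcal N(0,\mathbf I_2)$.

Both $\pi_1$ and $\pi_2$ are averages of conditional laws of $\mu$ at site $i$ with the same odd inputs. The other even sites are at distance at least 2, so Lemma 4 gives $\pi_1-\pi_2=o(\varepsilon)$. Also $\pi_2\ge p/2$. The likelihood ratio therefore differs from 1 by $O(\gamma)+o(\varepsilon)$ in $L^2$. Bounding divergence by $\chi^2$ gives

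$$D(P_{Y^n}\|Q)\lesssim N(\gamma+o(\varepsilon))^2.\tag{12}$$

Take $\gamma$ to be a small fixed multiple of $\varepsilon$. For small $\theta$, (3), (11) and (12) give $I(\Theta;Y^n)\ge C_n+2cN\varepsilon^2$ with $c>0$. Divide by $n$ and let $n\to\infty$. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** Let $\mathcal X$ be regular. For small $\theta$, every noise satisfying (2) has $0<\sigma_c<\infty$, with $C(\sigma)>C$ for $\sigma<\sigma_c$ and $C(\sigma)=C$ for $\sigma>\sigma_c$. Uniformly over these noises, $\sigma_c/|\rho|\to\kappa$ as $\theta\to0$.

## VI. Examples and Discussion

Condition (2) holds with $\theta=|\rho|$ for first-order moving-average noise, where $r_k=0$ for $k\ge2$, and for first-order autoregressive noise, where $r_k=\rho^k$.

A finite constellation is regular exactly when $\Delta>0$ at every unused point. In particular, every two-point set is regular. So is every finite constellation after scaling by a large factor, because its capacity then exceeds $\log(|\mathcal X|-1)$ and all points are used.

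The interval $[-A,A]$ is regular for $0<A\le1$. Indeed, for $p$ uniform on $\pm A$ we have $(-\log q)''=1-A^2\operatorname{sech}^2(Ay)$, which is positive almost everywhere. So $\Delta$ is even, strictly concave and zero at $\pm A$. This proves both the optimality of $p$ and the bound in Definition 1.

For $\mathcal X=\{\pm A\}$ the constant is explicit. Let $I_A(\alpha)$ be the mutual information when $\mathbb P(X=A)=\alpha$, and put $m_A=\mathbb E\tanh(A^2+AU)$. For any profile, the function $\Phi^{-1}(\mathbb P(f(t+V)=A))$ is 1-Lipschitz by the Neyman–Pearson lemma. When $a_+\ne a_-$, its range is the whole line. Hence $\int e_f\ge\int I_A(\Phi(t))\,dt$, with equality for a step. Also $d(\pm A)=\pm A(1-m_A)$ and $\chi(y)=A\tanh(Ay)/m_A$. Therefore

$$\kappa=\frac{2A^2(1-m_A)}{m_A\int_{-\infty}^{\infty} I_A(\Phi(t))\,dt}\ \sup_t\frac1{\varphi(t)}\int_t^\infty\big(\tanh(A^2+Au)-m_A\big)\varphi(u)\,du.$$

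**Remark 1.** The conditional directed information of [4], [5] does not detect this threshold. It equals $h(Y^n|V^n)-h(W^n)$, so it omits the costs $L_j$. The bound (12) remains valid conditionally on $V^n$. With a step profile, the proof of Theorem 2 then shows that, for any fixed ratio $\sigma/|\rho|$ and small $\theta$, this quantity can exceed $C_n$ by a multiple of $n\rho^2$. This includes ratios at which the true gain is zero.

**Remark 2.** Some restriction on the inputs is necessary. Consider real inputs under an average power constraint, and either first-order noise above, with spectrum $S_w$. Let $S_x$ be the water-filling spectrum. Add $\gamma(W_{i-1}+\sigma V_{i-1})$ to a Gaussian codeword. This costs power $O(\gamma^2)$ and changes the effective noise spectrum to $|1+\gamma e^{i\omega}|^2S_w+\gamma^2\sigma^2$. The derivative of the rate at $\gamma=0$ is

$$-\frac1{2\pi}\int_{-\pi}^\pi\frac{S_x}{S_x+S_w}\cos\omega\,d\omega.$$

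It is nonzero, because the fraction is a monotone, nonconstant function of $\cos\omega$. So feedback helps at every finite $\sigma$. With a regular input set, small corrections of this kind are either unavailable or carry a first-order cost.

## VII. Conclusion

For regular input sets and weakly correlated Gaussian noise, noisy feedback stops increasing the capacity at a finite noise level, and that level is $(\kappa+o(1))|\rho|$. The reason is that a decision boundary in the encoder gains an amount of order $|\rho|$ and costs an amount of order $\sigma$. This gives exact counterparts, for these inputs, of the two effects observed numerically in [4]. We have not settled whether a finite threshold persists under strong correlation, or under larger peak constraints whose optimal input has interior mass points.

## References

[1] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

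[2] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk-Kailath scheme," arXiv:2609.12069.

[4] C. Li and N. Elia, "Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme," *Proc. IEEE ISIT*, 2011; arXiv:1108.2816.

[5] C. Li and N. Elia, "Upper bound on the capacity of Gaussian channels with noisy feedback," arXiv:1201.1588.

[6] C. Li and N. Elia, "The information flow and capacity of channels with noisy feedback," arXiv:1108.2815.

[7] F. Alajaji, "Feedback does not increase the capacity of discrete channels with additive noise," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[8] X. Zhang, J. Chen and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886.

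[9] R. Xu, J. Chen, T. Weissman and J.-K. Zhang, "When is noisy state information at the encoder as useless as no information or as good as noise-free state?" arXiv:1611.00270.

[10] S. Yang and J. Chen, "A geometric property of relative entropy and the universal threshold phenomenon for binary-input channels with noisy state information at the encoder," arXiv:1805.11763.

[11] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806.

[12] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, 1971.

[13] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed., de Gruyter, 2011.

[14] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[15] G. Ungerboeck, "Adaptive maximum-likelihood receiver for carrier-modulated data-transmission systems," *IEEE Trans. Commun.*, vol. 22, 1974.

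[16] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Proc. IEEE Conf. Computational Complexity*, 2012.

[17] L. Modica, "The gradient theory of phase transitions and the minimal interface criterion," *Arch. Rational Mech. Anal.*, vol. 98, 1987.

[18] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, vol. 2, 1967.
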